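\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F_q}
\newcommand{\Fb}{\overline{\mathbb F}_q}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Rk}{\mathbf R}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\title{Entropically Secure Single-Server Matrix Multiplication\\ at the Cost of a Rectangular Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much a user must compute to outsource a product of $n\times n$ matrices to one computationally unbounded server, while hiding every input distribution whose min-entropy is within $k$ field symbols of the maximum. Let $k=n^{1+\sigma}$ with $0\le\sigma\le1$. Over every finite field, we give additive masks that achieve this with negligible leakage and $n^{\omega(1,\sigma,1)+o(1)}$ user operations, where $\omega(1,\sigma,1)$ is the exponent of multiplying an $n\times n^\sigma$ matrix by an $n^\sigma\times n$ matrix. The server computes a single $n\times n$ product. In particular, $n^{2+o(1)}$ operations suffice for $k=n^{3/2}$. We then prove that the exponent is optimal for every $\sigma$ when the user works by field additions and multiplications and the characteristic is sufficiently large in terms of $n$. This converse allows interaction, nonlinear encodings, arbitrary branching, and an arbitrary server. In the same model, entry-level $(\varepsilon,\delta)$-differential privacy with exact recovery, for fixed $\varepsilon$ and $\delta<1$, saves at most a factor $O(\log n)$ relative to the tensor rank of the full product.
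\end{abstract}

\noindent\textbf{Index Terms:} Matrix multiplication, secure outsourcing, entropic security, tensor rank, differential privacy.

\section{Introduction}
A user holds $A,B\in\F^{n\times n}$ and wants one untrusted server to do the work of computing $AB$. The server has unlimited computing power. Sending the inputs in the clear costs $O(n^2)$ operations and hides nothing, whereas multiplying locally hides everything and saves nothing. We study the tradeoff between these two extremes.

Cohen, D'Oliveira, and Sprintson~\cite{cds} analyze one way to interpolate, which is to add a random mask of rank at most $r$ to each input. The user then pays for a few rectangular products with dimensions $n,r,n$. For independent uniform inputs, they obtain maximal correlation at most $q^{-r}$ and show that no input-independent mask of rank $r\le n-2$ improves on this by more than a factor of two. They also show that masks of rank $o(n)$ cannot give useful differential privacy over a fixed field. For nonuniform inputs, their guessing bound is informative when the inputs lack fewer than $2r$ field symbols of entropy.

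These converses constrain the rank of the mask. The resource that matters to the user, however, is computation. A different mask, a nonlinear encoding, or a longer conversation with the server might give far more privacy for the same work.

We measure privacy by the number $k$ of symbols of min-entropy that the inputs may lack while still being hidden (Definition~\ref{def:entropic}). Masks of rank $r$ fail at $k=O(r^2)$ (Proposition~\ref{prop:lowrank}). Theorem~\ref{thm:mask} gives masks that tolerate $k=nr$ over every finite field, with the same cost exponent as one product with dimensions $n,r,n$. By recent bounds on rectangular multiplication~\cite{openai,uzn,abz}, this cost is $n^{2+o(1)}$ up to $k=n^{3/2}$.

Theorem~\ref{thm:converse} is a converse that makes no assumption on the form of the encoding. It applies to interactive protocols in which the user computes by additions and multiplications, over fields whose characteristic is large in terms of $n$ and the length of the protocol. In such a protocol, hiding $r$ rows of $A$ takes at least half as many multiplications as the tensor rank of an $r\times n$ by $n\times n$ product. The two bounds meet. For these protocols in large characteristic, the optimal cost at $k=n^{1+\sigma}$ is
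\[
n^{\omega(1,\sigma,1)+o(1)}\qquad\text{for every }\sigma\in[0,1]
\]
(Theorem~\ref{thm:tradeoff}). Under the same restrictions, Theorem~\ref{thm:dp} shows that differential privacy has the same cost exponent as local multiplication.

\subsection{Related Work}
Entropic security is due to Russell and Wang~\cite{rw} and Dodis and Smith~\cite{ds}, and Li and El Gamal~\cite{le} relate it to maximal correlation. Short keys can be expanded quickly into entropically secure pads~\cite{ds,ts}, but outsourcing also requires multiplying by the pad. Trapdoored matrices~\cite{bn,vz} admit fast multiplication and hide all inputs under computational assumptions. The closest unconditional construction we know, apart from~\cite{cds}, is that of Braverman, Jain, and Newman~\cite{bjn}. Over large fields, they show that $O(k+n\log n)$ random transvections mix any fixed set of $k$ entries. Applying these transvections to $n$ columns takes on the order of $nk$ operations, which is $n^{5/2}$ at $k=n^{3/2}$.

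The shape of our key was suggested by low-cone concentration in polynomial identity testing~\cite{fgs}, which concerns linear spaces rather than general distributions. Our analysis uses the dual form of the leftover hash lemma (see~\cite{ds,ht}) and the pairwise independent sampling familiar from the Goldreich--Levin theorem~\cite{gl}.

Abadi, Feigenbaum, and Kilian~\cite{afk} proved limits on hiding an instance from one oracle, but these do not distinguish between polynomial running times. Impossibility results for parties restricted to field arithmetic appear in~\cite{aab,ais}, and the connection between entropy and Jacobian rank in large characteristic appears in~\cite{dgw}. Charging two rank-one terms to each multiplication goes back to Strassen~\cite{strassen}. Bogdanov et al.~\cite{bsm} use that argument to show that preprocessing $A$ and $B$ separately does not speed up their multiplication. Our converse must also handle a helper that interacts with the user and may see almost all of both inputs.

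\section{Main Results}
The server is honest but curious, and its view $\T$ consists of its own randomness and everything it receives. All randomness in a protocol is independent of the inputs. Section~\ref{sec:proofs} contains the proofs.

Let $\Rk(a,b,c)$ be the tensor rank over $\mathbb C$ of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Let $\omega_q(x,y,z)$ be the exponent of multiplying an $n^x\times n^y$ matrix by an $n^y\times n^z$ matrix over $\F$. We write $\omega_0$ for the exponent over $\mathbb Q$, which equals the exponent over $\mathbb C$. These functions are symmetric and convex, and they are the same whether one counts tensor rank or all operations~\cite{lr,bcs}. By~\cite[Thm.~1.2]{abz}, which builds on~\cite{openai,uzn}, every field has
\begin{equation}\label{eq:omega}
\omega(1,\sigma,1)=2\ \text{ for }0\le\sigma\le\tfrac12,\qquad
\omega(1,\sigma,1)\le1+\sigma+\tfrac1{4\sigma}\ \text{ for }\sigma\ge\tfrac12 .
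\end{equation}
We use~\eqref{eq:omega} only to obtain numerical exponents.

\subsection{Entropic Security}
\begin{definition}[cf.~\cite{ds}]\label{def:entropic}
A random input $(A,B)$ has \emph{deficiency} at most $k$ if each of its values has probability at most $q^{k-2n^2}$. A protocol is \emph{$(k,\varepsilon)$-entropically secure} if there is a distribution $Q$ such that $\TV(P_\T,Q)\le\varepsilon$ for every input of deficiency at most $k$.
\end{definition}

The matrices may be correlated, and the user need not know their distribution. The case $k=2n^2$ is statistical privacy for all inputs. Up to two bits of entropy and a constant factor in $\varepsilon$, the definition is equivalent to requiring that the view improve the probability of guessing any function of $(A,B)$ by at most $\varepsilon$~\cite{ds}.

Let $A_T$ consist of the rows of $A$ indexed by a set $T$ of size $r$. Conditioning uniform inputs on the value of $A_T$ gives deficiency $rn$. Hence $(rn,\varepsilon)$-entropic security implies
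\begin{equation}\label{eq:rows}
\TV(P_{A_T,\T},P_{A_T}Q)\le\varepsilon\quad\text{for uniform }(A,B).
\end{equation}
With $Q=P_\T$, condition~\eqref{eq:rows} is the approximate individual security considered in~\cite{cds}.

\begin{prop}\label{prop:lowrank}
Let $r\ge1$ and $2r+2\le n$. A protocol that uploads $A+R$, where $R$ is independent of the inputs and has rank at most $r$, is not $((2r+2)^2,1/4)$-entropically secure.
\end{prop}

\subsection{Hyperbolic Masking}
The missing entropy may sit in a few whole rows, in a square block, or in any shape between them. We therefore use a key that covers all rectangles of a given area at once. Given $k\ge0$ and an integer $L$ with $2\le L\le n$, set
\[
\kappa=8Lk+11L^3n,\qquad a_i=\min\{3n,\lfloor\kappa/i\rfloor\}\quad(i\in[n]).
\]

\begin{definition}\label{def:mask}
Sample the following matrices independently. The \emph{seed} consists of uniform Toeplitz matrices $U\in\F^{2n\times3n}$ and $V_1,\dots,V_L\in\F^{n\times n}$. The \emph{key} consists of $W_1,\dots,W_L\in\F^{3n\times n}$, where the first $a_i$ entries of column $i$ are independent and uniform, and the remaining entries are zero. The \emph{hyperbolic mask} is
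\[
K=U(W_1V_1+\dots+W_LV_L)\in\F^{2n\times n}.
\]
\end{definition}

Algorithm~\ref{alg} uses this mask in the additive protocol of~\cite{cds}.

\begin{algorithm}[ht]
\caption{Outsourcing with a hyperbolic mask}\label{alg}
\textbf{Input:} $A,B\in\F^{n\times n}$ and parameters $k,L$.\quad\textbf{Output:} $AB$.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=3pt]
\item \textbf{Sample.} Draw $K$ and keep its seed and key. Let $R$ be its top half and $S^\top$ its bottom half.
\item \textbf{Query.} Give $X=A+R$ and $Y=B+S$ to the server, and receive $Z=XY$.
\item \textbf{Correct.} Read $RY$ from $KY$ and $AS$ from $KA^\top$. Output $Z-RY-AS$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:mask}
For every prime power $q$, every $k\ge0$, and $2\le L\le n$, Algorithm~\ref{alg} outputs $AB$ and is $(k,56n^2q^{1-L})$-entropically secure, even if the seed is given to the server. For fixed $q$ and $\sigma\in[0,1]$, if $k\le n^{1+\sigma+o(1)}$ and $L=n^{o(1)}$, then the user performs $n^{\omega_q(1,\sigma,1)+o(1)}$ field operations, including sampling.
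\end{theorem}

\begin{example}
Take $q=2$, $k=n^{3/2}$, and $L=\lceil\log_2^2n\rceil$ for large $n$. By~\eqref{eq:omega}, the user performs $n^{2+o(1)}$ operations. Condition uniform inputs on any event of probability at least $2^{-n^{3/2}}$. For instance, the event may prescribe $\lfloor\sqrt n\rfloor$ rows or a square block of side $\lfloor n^{3/4}\rfloor$, or it may impose nonlinear relations between $A$ and $B$. The uploads remain within distance $n^{-\Omega(\log n)}$ of uniform.
\end{example}

\subsection{A Converse for Arithmetic Protocols}
We now drop the requirement that the user add a mask.

\begin{definition}\label{def:protocol}
In an \emph{arithmetic protocol of length $s$}, the user executes at most $s$ instructions and then outputs $n^2$ of the resulting values. An instruction does one of the following:
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item reads an input entry, draws a uniform element of $\F$, or loads one of $s$ fixed constants;
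\item adds, subtracts, or multiplies two earlier values;
\item sends an earlier value to the server and receives one field element in reply.
\end{itemize}
Each reply is an arbitrary function of the server's view so far. The user may select each instruction, and the outputs, by an arbitrary randomized rule depending on the inputs and the earlier values. The \emph{error} is the probability of not outputting $AB$ on uniform inputs. A multiplication is \emph{online} if an operand was derived from an entry of $B$ or from a reply.
\end{definition}

Long messages are exchanged one symbol at a time. The model contains Algorithm~\ref{alg}, low-rank masks, secret permutations, and adaptive queries. Work done on $A$ and the user's randomness alone is not online.

\begin{theorem}\label{thm:converse}
For all $n,s$ and $\gamma>0$, there is $p_0$ such that the following holds when $\F$ has characteristic at least $p_0$. Suppose that an arithmetic protocol of length $s$ has error $\eta$ and satisfies~\eqref{eq:rows} for some $Q$ and some set $T$ of $r$ rows, where $\eta+\varepsilon\le1-\gamma$. Then some execution contains at least $\frac12\Rk(r,n,n)$ online multiplications.
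\end{theorem}

The bound holds even if $B$ and the other rows of $A$ are revealed. Products of uniform factors of width $r+2$ satisfy~\eqref{eq:rows} with $\varepsilon\le1/4$ when $r+2<n$~\cite[Thm.~3]{cds}. Thus, for the individual security of rows, low-rank masking already has the optimal cost exponent among arithmetic protocols in large characteristic.

The theorem also limits maximal-correlation secrecy. If the maximal correlation between uniform inputs and $\T$ is $\rho$, then the $\chi^2$-divergence of $P_{A_T,\T}$ from $P_{A_T}P_\T$ is at most $q^{rn}\rho^2$, so~\eqref{eq:rows} holds with $\varepsilon=q^{rn/2}\rho/2$. The same lower bound therefore applies when $\rho\le q^{-rn/2}$ and $\eta\le1/4$.

\subsection{The Optimal Tradeoff}
Let $C_q(n,k)$ be the least length of a $(k,1/4)$-entropically secure arithmetic protocol over $\F$ with error at most $1/4$.

\begin{theorem}\label{thm:tradeoff}
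Fix $\sigma\in[0,1]$. There is a function $p_0(n)$ such that, over all finite fields of characteristic at least $p_0(n)$,
\[
C_q(n,n^{1+\sigma})=n^{\omega_0(1,\sigma,1)+o(1)}.
\]
Algorithm~\ref{alg} attains this bound with one query and no error.
\end{theorem}

In this setting, neither interaction nor a more powerful server lowers the exponent. Cost $n^{2+o(1)}$ is possible exactly when $\sigma\le\alpha$, where $\alpha=\sup\{\sigma:\omega_0(1,\sigma,1)=2\}\ge1/2$ is the dual exponent of matrix multiplication. The theorem identifies the exponent of private outsourcing with that of rectangular multiplication; it does not assert that either exceeds two.

Our threshold $p_0$ is at least exponential in the length of the protocol, and we do not prove the converse for fixed $q$. Over $\mathbb F_2$, Definition~\ref{def:protocol} includes all Boolean circuits, so such a converse would lower bound the Boolean complexity of matrix multiplication in terms of its tensor rank. For small fields, we have only the following restricted statement, which applies to masks such as ours.

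\begin{prop}\label{prop:linear}
Let $q$ be arbitrary. Suppose that a protocol uploads $A+R$, where $R$ lies in a linear space $\mathcal L$ determined by a public seed, and is $(rn,\varepsilon)$-entropically secure with $r\le n$ and $\varepsilon<1/2$. Then, for some seed, the bilinear map $(R,Y)\mapsto RY$ on $\mathcal L\times\F^{n\times n}$ has tensor rank at least that of an $r\times n$ by $n\times n$ product over $\F$.
\end{prop}

\subsection{The Cost of Differential Privacy}
A protocol has \emph{entry-level $(\varepsilon,\delta)$-differential privacy} for $A$ if
\[
\Pr[\T\in\mathcal E\mid A=a,B=b]\le e^\varepsilon\Pr[\T\in\mathcal E\mid A=a',B=b]+\delta
\]
for all events $\mathcal E$, all $b$, and all $a,a'$ that differ in one entry. Proposition~1 of~\cite{cds} excludes useful parameters for masks of small rank. In large characteristic, the obstruction extends to all arithmetic protocols that are much cheaper than local multiplication.

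\begin{theorem}\label{thm:dp}
For all $n,s,\varepsilon$ and $\gamma>0$, there is $p_0$ such that the following holds when $\F$ has characteristic at least $p_0$. Suppose that an arithmetic protocol of length $s$ has error $\eta$ and entry-level $(\varepsilon,\delta)$-differential privacy for $A$, where $\eta+\delta\le1-\gamma$. Then some execution contains at least
\[
\frac{\Rk(n,n,n)}{2\lceil4\gamma^{-1}\ln(2n^2)\rceil}
\]
online multiplications.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Propositions~\ref{prop:lowrank} and~\ref{prop:linear}]
For the first, put $d=2r+2$ and condition uniform inputs on a fixed $d\times d$ block of $A$ being zero. This input has deficiency $d^2$, and the corresponding block of the upload always has rank at most $r$. For uniform inputs, that block is uniform, and counting factorizations bounds the probability of rank at most $r$ by $q^{2dr-d^2}<1/2$. The two views cannot both be within $1/4$ of one distribution.

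For the second, fix a set $T$ of $r$ rows and let $X=A+R$. The event that $X_T-A_T$ lies in the projection of $\mathcal L$ to these rows has probability one. If this projection is a proper subspace for every seed, the event has probability at most $1/q$ under $P_{A_T}Q$, contradicting~\eqref{eq:rows}. For a seed with surjective projection, compose the bilinear map with a linear right inverse of the projection and keep the rows $T$ of the output.
\end{proof}

\subsection{Achievability}
We compare the mask with an ideal process that randomizes the input completely along one new row of each $V_l$ at every step. All the steps together can add only about $k$ symbols of entropy, and we show that step $i$ adds roughly $Lk/i$ at most. Hashing then lets $a_i$ key symbols per column imitate that step.

Let $M\in G=\F^{2n\times n}$ be $A$ stacked above $B^\top$, so that the uploads form $M+K$. Let $f(x)=|G|\Pr[M=x]\le q^k$ be its density. For a subspace $\D$ of row vectors, let $G_\D$ be the group of matrices whose rows lie in $\D$, and let $f_\D(x)$ be the average of $f$ over $x+G_\D$. For $x$ in the support of $f$, define the \emph{gain}
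\[
g_x(\D'\mid\D)=\log_q\frac{f_\D(x)}{f_{\D+\D'}(x)}.
\]
A list of vectors and subspaces stands for its span. Gains telescope along increasing chains of subspaces. They also satisfy pointwise versions of the basic entropy inequalities.

\begin{lemma}\label{lem:pointwise}
Fix subspaces $\D_0\subseteq\D$ and $\D'$, and let $\lambda>0$. Each of the following fails with probability at most $q^{-\lambda}$ when $x$ is distributed as $M$:
\[
\text{\rm(a) } f_\D(x)\ge q^{-\lambda},\qquad
\text{\rm(b) } g_x(\D'\mid\D)\ge-\lambda,\qquad
\text{\rm(c) } g_x(\D'\mid\D)\le g_x(\D'\mid\D_0)+\lambda.
\]
\end{lemma}

\begin{proof}
Take expectations over uniform $x$, and interpret a ratio with zero denominator as zero. If $\phi$ is invariant under translation by $G_\D$, then $\E[f\phi]=\E[f_\D\phi]$. This gives $\E[f/f_\D]\le1$ and $\E[ff_{\D+\D'}/f_\D]\le1$. Averaging first over $G_{\D_0}$ and then over $G_\D$ gives
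\[
\E\Bigl[f\,\frac{f_\D\,f_{\D_0+\D'}}{f_{\D+\D'}\,f_{\D_0}}\Bigr]
\le\E\Bigl[\frac{f_\D}{f_{\D+\D'}}\,f_{\D_0+\D'}\Bigr]\le\E[f_\D]=1.
\]
The three claims follow from Markov's inequality.
\end{proof}

From now on, $\D_i$ is the span of the first $i$ rows of all of $V_1,\dots,V_L$, so that $\D_0=0$. Put $\Gamma_i=L(8k/i+17L+L^2)$.

\begin{lemma}\label{lem:gain}
For each $i\in[n]$, we have $\Pr[g_x(\D_i\mid\D_{i-1})>\Gamma_i]\le54nq^{1-L}$, where $x$ is distributed as $M$ independently of the seed.
\end{lemma}

\begin{proof}
First consider one uniform Toeplitz matrix $V$ with rows $v_1,\dots,v_n$. For $j\le i$, set
\[
h_j(V)=g_x(v_j\mid v_1,\dots,v_{j-1}),\qquad h'_j(V)=g_x(v_i\mid v_{i-j+1},\dots,v_{i-1}).
\]
Any $j$ consecutive rows of $V$ have the same joint distribution, so $h_j$ and $h'_j$ have the same distribution for each fixed $x$. Let $\mathcal E$ be the event that $f_{v_1,\dots,v_i}(x)\ge q^{-L}$ and that $h_j\ge-L$ and $h_i\le h'_j+L$ for all $j\le i$. By Lemma~\ref{lem:pointwise}, it fails with probability at most $3nq^{-L}$. Hence, outside a set of $x$ of probability $48nq^{-L}$, it fails for at most $1/16$ of the matrices $V$. Fix such an $x$.

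Put $\theta=8k/i+16L$. On $\mathcal E$, the numbers $h_j+L$ are nonnegative, and telescoping bounds their sum by $k+L+iL\le i\theta/8$. At most $i/8$ of them then exceed $\theta$. Thus some $j$ has $\Pr_V[h_j+L>\theta]\le1/8+1/16$. The same holds for $h'_j$, and using $\mathcal E$ once more gives
\begin{equation}\label{eq:good}
\Pr_V[h_i(V)>\theta]\le1/4.
\end{equation}

Next, write $V_c=\sum_lc_lV_l$ for $c\in\F^L$. Choose one representative $c$ from each of the $\nu=(q^L-1)/(q-1)$ lines through the origin, and call it good if $h_i(V_c)\le\theta$. The corresponding matrices $V_c$ are pairwise independent uniform Toeplitz matrices. By~\eqref{eq:good} and Chebyshev's inequality, more than half of the representatives are good, except with probability $4/\nu\le4q^{1-L}$. A hyperplane contains fewer than half of them, so in that case there is a good basis of $\F^L$.

This basis depends on $x$, so we let $x$ be random again and take a union bound. Let $u(c)$ be row $i$ of $V_c$. The earlier rows of $V_c$ lie in $\D_{i-1}$. There are at most $2q^{L^2}$ sequences $c^1,\dots,c^l\in\F^L$ with $1\le l\le L$. By Lemma~\ref{lem:pointwise}(c), except with probability $2q^{-L}$, they all satisfy
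\[
g_x\bigl(u(c^l)\mid\D_{i-1},u(c^1),\dots,u(c^{l-1})\bigr)\le h_i(V_{c^l})+L^2+L.
\]
Summing along a good basis gives $g_x(\D_i\mid\D_{i-1})\le L(\theta+L^2+L)=\Gamma_i$. The three failure probabilities total at most $54nq^{1-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
The output is correct because $XY=AB+AS+RY$.

\emph{Security.} We use the standard fact that the product of a uniform Toeplitz matrix with a fixed nonzero vector, on either side, is uniform. Let $w_{l,i}$ be column $i$ of $W_l$ and let $v_{l,i}$ be row $i$ of $V_l$. Then $K=\sum_iK_i$ with $K_i=\sum_lUw_{l,i}v_{l,i}$. Given the seed, the $K_i$ are independent. Let $J_i$ be uniform on $G_{\D_i}$ and otherwise independent, and consider the hybrids
\[
H_i=M+J_i+K_{i+1}+\dots+K_n\qquad(0\le i\le n).
\]
We have $H_0=M+K$. The hybrid $H_n$ is uniform unless all the $V_l$ annihilate a common nonzero vector, which has probability at most $q^{n-nL}\le q^{-L}$. Given the seed, the distance between $H_{i-1}$ and $H_i$ is at most the distance $d_i$ between $M+J_{i-1}+K_i$ and $M+J_i$. We bound the mean of $d_i$ over the seed. Let $\D$ be the span of $v_{1,i},\dots,v_{L,i}$, so that $K_i\in G_\D$ and $\D_i=\D_{i-1}+\D$.

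Suppose that $a_i=3n$. Except with probability $q^{2n-3n}\le q^{-L}$, the matrix $U$ has rank $2n$. In that case $K_i$ is uniform on $G_\D$ and $d_i=0$.

Otherwise, $a_i\ge8Lk/i+11L^3-1\ge\Gamma_i+2L$. Fix $V_1,\dots,V_L$. The densities of $M+J_{i-1}$ and $M+J_i$ are $\phi=f_{\D_{i-1}}$ and $\phi_\D=f_{\D_i}$. Let $\phi'$ agree with $\phi$ where $\phi\le q^{\Gamma_i}\phi_\D$ and vanish elsewhere. This condition is invariant under $G_{\D_{i-1}}$, so the discarded mass is $\mu_i=\Pr_x[g_x(\D_i\mid\D_{i-1})>\Gamma_i]$. Write $\phi'*K_i$ for the convolution with the distribution of $K_i$ given the seed. With norms taken under the uniform measure,
\[
d_i\le\mu_i+\tfrac12\|\phi'*K_i-\phi'_\D\|_1 .
\]

Fix a nontrivial additive character $\psi$ of $\F$. A nontrivial character of $G_\D$ has the form $y\mapsto\psi(\operatorname{tr}(H^\top y))$, where $b_l=Hv_{l,i}^\top$ is nonzero for some $l$. Its value at $K_i$ is $\psi(\sum_lb_l^\top Uw_{l,i})$. The mean over the key is one if the first $a_i$ entries of every $b_l^\top U$ vanish, and zero otherwise. The first case has probability at most $q^{-a_i}$ over $U$.

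On a coset of $G_\D$, the function $\phi_\D$ is a constant $c$, and the mean square of $\phi'$ is at most $q^{\Gamma_i}c^2$. Since $\phi'$ does not depend on $U$, Parseval's identity bounds the mean square of $\phi'*K_i-\phi'_\D$, over the coset and over $U$, by $q^{\Gamma_i-a_i}c^2\le q^{-2L}c^2$. Applying Cauchy--Schwarz and averaging over cosets gives $\E_U\|\phi'*K_i-\phi'_\D\|_1\le q^{-L}$.

With Lemma~\ref{lem:gain}, both cases give $\E[d_i]\le54nq^{1-L}+q^{-L}$. Hence the seed and $M+K$ are jointly within
\[
54n^2q^{1-L}+(n+1)q^{-L}\le56n^2q^{1-L}
\]
of the seed and an independent uniform matrix.

\emph{Cost.} Apart from $O(Ln^2)$ operations for sampling and additions, the user computes $KN$ for $N=I,Y,A^\top$. The Toeplitz factors take $O(Ln^2\log n\log\log n)$ operations by fast polynomial multiplication~\cite{ck}. To multiply by $W_l$, split its columns into ranges $b\le i<2b$, where $b\le n$ is a power of two. Each of the $O(L\log n)$ ranges requires an $a_b\times b$ by $b\times n$ product, with $a_b\le3n$ and $a_bb\le\kappa\le n^{1+\sigma+o(1)}$.

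Fix $\xi>0$. For large $n$, each product fits inside one with dimensions $n^{1+\sigma-\beta+\xi}$, $n^{\beta+\xi}$, $n$, for some $\beta\in\{\sigma,\sigma+\xi,\sigma+2\xi,\dots\}\cap[\sigma,1]$. The point $(1+\sigma-\beta,\beta,1)$ lies on the segment from $(1,\sigma,1)$ to $(\sigma,1,1)$. By symmetry and convexity, its exponent is at most $\omega_q(1,\sigma,1)$. Finitely many recursive bilinear algorithms therefore compute each product in $O(n^{\omega_q(1,\sigma,1)+3\xi})$ operations. Letting $\xi$ tend to zero proves the bound.
\end{proof}

\subsection{Converse}
The argument has two steps. By counting, we show that the hidden entries can be varied to first order without changing any message, and that the output remains correct to first order. We then differentiate this property with respect to $B$ to extract a bilinear algorithm.

In this subsection, \emph{bounded} quantities and implied constants depend only on $n$ and $s$. We use three facts about affine varieties over $\Fb$.
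\begin{enumerate}[label=(G\arabic*),leftmargin=*,itemsep=1pt]
\item A set in a bounded number of variables defined by equations of bounded degree has boundedly many irreducible components, each of bounded degree. Intersection with a hypersurface of degree $D$ multiplies the total degree by at most $D$. The closure of a coordinate projection has no larger degree~\cite{heintz}.
\item A variety of dimension $e$ and degree $D$ has at most $Dq^e$ points with coordinates in $\F$~\cite{cm}.
\item Let $\mathcal W$ be irreducible, of degree smaller than the characteristic, and let the coordinates $x_1,\dots,x_j$ be algebraically independent on $\mathcal W$. Then each partial derivative on $\Fb(x_1,\dots,x_j)$ extends to a derivation of the function field $\Fb(\mathcal W)$.
\end{enumerate}
To see (G3), extend $x_1,\dots,x_j$ to a transcendence basis of coordinates. Projecting to this basis and one more coordinate gives an irreducible hypersurface of degree smaller than the characteristic. Every coordinate is therefore separable over the basis, and derivations extend along separable extensions.

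A \emph{program} is the list of instructions and output positions of one execution. A protocol has boundedly many programs. Let $x\in\F^N$, with $N=2n^2+s$, list the inputs and the uniform elements available to the user. Let $z=(z_1,z_2,\dots)$ list the replies. In a fixed program, every value is a polynomial of bounded degree in $(x,z)$. Write $\Phi_i(x,z_1,\dots,z_{i-1})$ for the $i$th message and $\Psi(x,z)$ for the output minus $AB$. The symbol $\nabla$ always denotes the gradient or Jacobian in $x$ with $z$ held fixed.

The next lemma is the reason that the server need not be algebraic.

\begin{lemma}\label{lem:list}
Let $\Phi_i(x,z_{<i})$, for $i\in[m]$, be boundedly many polynomials of bounded degree, and let $F_i:\F^i\to\F$ be arbitrary functions. For $x\in\F^N$, define $y_i=\Phi_i(x,z_{<i})$ and $z_i=F_i(y_{\le i})$ recursively. Call $i$ \emph{dependent} if, at $(x,z)$, the vector $\nabla\Phi_i$ lies in the span of $\nabla\Phi_1,\dots,\nabla\Phi_{i-1}$. In sufficiently large characteristic, there are sets $\Lambda_i(y_{<i})$ of bounded size such that all but $O(q^{N-1})$ points $x$ satisfy the following for every $i$:
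\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt,topsep=3pt]
\item if $i$ is dependent, then $y_i\in\Lambda_i(y_{<i})$;
\item if $i$ is not dependent, then $y_i\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $J\subseteq[m]$ and consider only the points $x$ whose dependent indices are exactly those outside $J$. It suffices to construct lists for each $J$ and take their union. Put $J_i=J\cap[i-1]$.

A prefix $y_{<i}$ determines $z_{<i}$. For these replies, let $\mathcal V(y_{<i})\subseteq\Fb^N$ be the set where $\Phi_j=y_j$ for all $j\in J_i$ and the gradients of these $\Phi_j$ are linearly independent. By the Jacobian criterion and (G1), it has boundedly many components, each of bounded degree and dimension $N-|J_i|$. Let $\Lambda_i(y_{<i})$ be the set of values of $\Phi_i$ on the components where it is constant.

Consider a component on which $\Phi_i$ is not constant. Applying (G3) to the graph of $\Phi_i$ over this component gives a derivation $\partial$ with $\partial\Phi_i=1$. We have $\partial\Phi_j=0$ for $j\in J_i$, since these functions are constant there. The vector $\partial x$ is thus orthogonal to each of their gradients but not to $\nabla\Phi_i$. So some minor of size $|J_i|+1$ of these gradients does not vanish identically on the component. By (G1) and (G2), only $O(q^{N-|J_i|-1})$ of its $\F$-points have $\nabla\Phi_i$ in the span of the others.

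Now suppose that $i$ is the first index at which $x$ violates (i) or (ii). Each earlier $y_j$ with $j\notin J$ belongs to its list, so there are $O(q^{|J_i|})$ possible prefixes $y_{<i}$. If (i) fails, then $x$ is one of the points counted in the previous paragraph. If (ii) fails, then $i\in J$ and $x\in\mathcal V(y_{<i},0)$, which also has $O(q^{N-|J_i|-1})$ points over $\F$. Summing over prefixes and over $i$ gives $O(q^{N-1})$.
\end{proof}

Fix a set $T$ of rows. For a given program, call $(x,z)$ \emph{consistent} if $\ker\nabla\Phi\subseteq\ker\nabla\Psi$ at that point. Call an entry $e\in T\times[n]$ \emph{free} at $(x,z)$ if some vector in $\ker\nabla\Phi$ has coordinate one at $A_e$ and zero at all the other entries of $A_T$. Equivalently, $\nabla A_e$ is outside the span of the gradients of the messages and of the other entries of $A_T$.

\begin{lemma}\label{lem:execution}
In sufficiently large characteristic, there are sets $\Lambda_e$ of bounded size, each determined by the view and by the entries of $A_T$ other than $A_e$, such that an execution on uniform inputs satisfies the following with probability $1-O(1/q)$. If its output is correct, then $(x,z)$ is consistent. Moreover, every $e\in T\times[n]$ with $A_e\notin\Lambda_e$ is free.
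\end{lemma}

\begin{proof}
Fix the server's randomness and a program, and run that program on every $x$. We apply Lemma~\ref{lem:list} to its messages followed by some fictitious messages, whose replies are zero.

First append one entry of $\Psi$. If this entry vanishes at a nonexceptional $x$, then (ii) puts its gradient in the row space of $\nabla\Phi$. Doing this for each entry gives consistency. Next append the entries of $A_T$, with $A_e$ last. If $e$ is not free, then the last index is dependent, and (i) places $A_e$ in a list determined by the preceding messages.

Let $\Lambda_e$ be the union of these lists over the programs that send the observed number of messages. Every actual execution coincides with the run of one program on the same $x$. There are boundedly many programs and entries, so the exceptional sets together have probability $O(1/q)$.
\end{proof}

\begin{lemma}\label{lem:rank}
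Let $\Omega\subseteq T\times[n]$ and $c>0$, and fix a program with $t$ online multiplications. Suppose that, for at least $cq^N$ points $x\in\F^N$, there is a $z$ such that $(x,z)$ is consistent and every entry of $\Omega$ is free. If the characteristic is sufficiently large in terms of $n,s,c$, then the bilinear map $(a,b)\mapsto ab$, where $a\in\mathbb C^{T\times[n]}$ is supported on $\Omega$ and $b\in\mathbb C^{n\times n}$, has tensor rank at most $2t$.
\end{lemma}

\begin{proof}
Consistency and freeness are determined by the ranks of boundedly many matrices whose entries are polynomials of bounded degree in $(x,z)$. Prescribing these ranks defines an open subset of a variety cut out by minors. By (G1), the given pairs $(x,z)$ lie in boundedly many irreducible components of such sets. If the projection of a component to the $x$-coordinates is not dense, it accounts for only $O(q^{N-1})$ points $x$. Hence one component, with closure $\mathcal W$, has dense projection.

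Let $\mathbb L=\Fb(\mathcal W)$, and evaluate all polynomials at the generic point of $\mathcal W$. The matrices have the prescribed ranks over $\mathbb L$. Consistency gives a matrix $\Theta$ over $\mathbb L$ with
\begin{equation}\label{eq:theta}
\nabla\Psi=\Theta\,\nabla\Phi.
\end{equation}
Freeness gives an $\mathbb L$-linear map $a\mapsto v_a\in\ker\nabla\Phi$, defined for $a$ supported on $\Omega$, such that the $A_T$-coordinates of $v_a$ equal $a$. The coordinates of $x$ are algebraically independent on $\mathcal W$. By (G3), each $\partial/\partial B_{ij}$ extends to a derivation $\partial_{ij}$ of $\mathbb L$. Put $\partial_b=\sum b_{ij}\partial_{ij}$ for $b\in\mathbb L^{n\times n}$.

For a polynomial $w(x,z)$, define two linear forms and a bilinear form over $\mathbb L$ by
\[
\ell_w(a)=\nabla w\cdot v_a,\qquad m_w(b)=\partial_bw,\qquad \beta_w(a,b)=(\partial_b\nabla w)\cdot v_a .
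\]
Inputs, random elements, constants, and replies have constant gradients, so they have $\beta_w=0$. The form $\beta_w$ is additive in $w$, and the product rule gives
\[
\beta_{ww'}(a,b)=w\beta_{w'}(a,b)+w'\beta_w(a,b)+\ell_w(a)m_{w'}(b)+\ell_{w'}(a)m_w(b).
\]
If a multiplication is not online, then $m_w=m_{w'}=0$. By induction, the forms $\beta_w$ of all values of the program lie in the $\mathbb L$-span $\mathcal S$ of $2t$ products of linear forms. This includes the messages and the outputs.

Apply $\partial_b$ to~\eqref{eq:theta} and multiply by $v_a$. The term containing $\partial_b\Theta$ disappears because $\nabla\Phi\,v_a=0$. Thus each $\beta_{\Psi_{ij}}$ is a linear combination of the $\beta_{\Phi_l}$ and belongs to $\mathcal S$. Subtracting it from the form of the corresponding output shows that $\beta_{(AB)_{ij}}\in\mathcal S$. Since $\partial_bA=0$ and $\partial_bB=b$, we have $\beta_{(AB)_{ij}}(a,b)=(ab)_{ij}$ for $i\in T$. The bilinear map therefore has rank at most $2t$ over $\mathbb L$.

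Having rank at most $2t$ means that a certain polynomial system with integer coefficients is solvable. If it had no complex solution, the Nullstellensatz would give a certificate with rational coefficients. That certificate would exclude solutions in every field of sufficiently large characteristic, including $\mathbb L$. There are boundedly many choices of $T,\Omega,t$, so one threshold suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Consider the event that $A_e\in\Lambda_e$ for some $e\in T\times[n]$. It is determined by $(A_T,\T)$ and has probability $O(1/q)$ under $P_{A_T}Q$. By~\eqref{eq:rows}, its actual probability is at most $\varepsilon+O(1/q)$. By Lemma~\ref{lem:execution}, the execution is consistent and all entries of $T\times[n]$ are free with probability at least $1-\eta-\varepsilon-O(1/q)\ge\gamma/2$. One of the boundedly many programs accounts for probability at least $c=c(n,s,\gamma)>0$ of this event. Since $x$ is uniform, Lemma~\ref{lem:rank} applies with $\Omega=T\times[n]$.
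\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Local multiplication gives $C_q(n,k)=O(n^3)$, so only finitely many lengths matter for each $n$. Apply~\eqref{eq:rows} and Theorem~\ref{thm:converse} with $r=\lfloor n^\sigma\rfloor$ and $\gamma=1/2$. This gives $C_q(n,n^{1+\sigma})\ge\frac12\Rk(r,n,n)$ once the characteristic is large in terms of $n$. Taking tensor powers shows that $\Rk(r,n,n)\ge n^{\omega_0(\log_nr,1,1)}=n^{\omega_0(1,\sigma,1)-o(1)}$.

For the upper bound, use Algorithm~\ref{alg} with $L=2$, which is $(k,1/4)$-entropically secure when $q\ge224n^2$. In its cost analysis, choose the finitely many bilinear algorithms for each $\xi$ over $\mathbb Q$. They remain valid, with the same operation counts, in every sufficiently large characteristic. Let $\xi$ tend to zero slowly with $n$, and enlarge $p_0(n)$ accordingly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
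Take $T=[n]$ and fix an entry $e$. Run the protocol with $A_e$ replaced by an independent uniform value. The resulting list $\Lambda_e$ is independent of $A_e$, so it contains $A_e$ with probability $O(1/q)$. Applying differential privacy to each pair of inputs and averaging gives $\Pr[A_e\in\Lambda_e]\le\delta+O(e^\varepsilon/q)$ in the actual execution. By Lemma~\ref{lem:execution}, the execution is consistent and $e$ is free with probability at least $\gamma/2$.

Averaging over $e$ shows that, with probability at least $\gamma/4$, the execution is consistent and has at least $\gamma n^2/4$ free entries. Fix the most likely program and set $\Omega$ of free entries within this event. If the program has $t$ online multiplications, then Lemma~\ref{lem:rank} shows that multiplication by matrices supported on $\Omega$ has rank at most $2t$.

Cyclic shifts of the rows and columns of $\Omega$ preserve this rank. A uniform shift covers a given entry with probability at least $\gamma/4$. By a union bound, some $h=\lceil4\gamma^{-1}\ln(2n^2)\rceil$ shifts cover all entries. Splitting the left factor among these shifts gives $\Rk(n,n,n)\le2th$.
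\end{proof}

\begingroup\small
\begin{thebibliography}{99}
\bibitem{cds} A. Cohen, R. G. L. D'Oliveira, and A. Sprintson, ``Low-rank masking for single-server matrix multiplication,'' arXiv:2609.18876, 2026.
\bibitem{openai} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math, 2026.
\bibitem{uzn} P. Uzna\'nski, ``Rectangular matrix multiplication from polynomial products,'' arXiv:2610.10494, 2026.
\bibitem{abz} A. Amanov, M. van den Berg, and J. Zuiddam, ``Multiplying matrices via polynomials: exposition and barriers,'' arXiv:2610.30054, 2026.
\bibitem{rw} A. Russell and H. Wang, ``How to fool an unbounded adversary with a short key,'' in \emph{EUROCRYPT}, 2002.
\bibitem{ds} Y. Dodis and A. Smith, ``Entropic security and the encryption of high entropy messages,'' in \emph{TCC}, 2005.
\bibitem{le} C. T. Li and A. El Gamal, ``Maximal correlation secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
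\bibitem{ts} M. H. Temel and B. \v{S}kori\'c, ``Entropically secure encryption with faster key expansion,'' arXiv:2201.00188, 2022.
\bibitem{bn} M. Braverman and S. Newman, ``Practical secure delegated linear algebra with trapdoored matrices,'' arXiv:2502.13060, 2025.
\bibitem{vz} V. Vaikuntanathan and O. Zamir, ``Improving algorithmic efficiency using cryptography,'' arXiv:2502.13065, 2025.
\bibitem{bjn} M. Braverman, A. Jain, and S. Newman, ``Optimal marginal mixing for transvection-based trapdoored matrices over large fields,'' arXiv:2611.05573, 2026.
\bibitem{fgs} M. A. Forbes, S. Ghosh, and N. Saxena, ``Towards blackbox identity testing of log-variate circuits,'' in \emph{ICALP}, 2018.
\bibitem{ht} M. Hayashi and T. Tsurumaru, ``More efficient privacy amplification with less random seeds via dual universal hash function,'' arXiv:1311.5322, 2013.
\bibitem{gl} O. Goldreich and L. A. Levin, ``A hard-core predicate for all one-way functions,'' in \emph{STOC}, 1989.
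\bibitem{afk} M. Abadi, J. Feigenbaum, and J. Kilian, ``On hiding information from an oracle,'' \emph{J. Comput. Syst. Sci.}, vol.~39, 1989.
\bibitem{aab} B. Applebaum, J. Avron, and C. Brzuska, ``Arithmetic cryptography,'' ECCC TR15-061, 2015.
\bibitem{ais} B. Applebaum, Y. Ishai, and S. Shechter, ``On arithmetic private information retrieval: Why code-based PIR (usually) fails,'' IACR ePrint 2026/1224, 2026.
\bibitem{dgw} Z. Dvir, A. Gabizon, and A. Wigderson, ``Extractors and rank extractors for polynomial sources,'' \emph{Comput. Complexity}, vol.~18, 2009.
\bibitem{strassen} V. Strassen, ``Vermeidung von Divisionen,'' \emph{J. Reine Angew. Math.}, vol.~264, 1973.
\bibitem{bsm} A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan, and S. Sekar, ``Bounded simultaneous messages,'' arXiv:2310.00334, 2023.
\bibitem{lr} G. Lotti and F. Romani, ``On the asymptotic complexity of rectangular matrix multiplication,'' \emph{Theoret. Comput. Sci.}, vol.~23, 1983.
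\bibitem{bcs} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{ck} D. G. Cantor and E. Kaltofen, ``On fast multiplication of polynomials over arbitrary algebras,'' \emph{Acta Inform.}, vol.~28, 1991.
\bibitem{heintz} J. Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol.~24, 1983.
\bibitem{cm} A. Cafure and G. Matera, ``Improved explicit estimates on the number of solutions of equations over a finite field,'' \emph{Finite Fields Appl.}, vol.~12, 2006.
\end{thebibliography}
\endgroup
\end{document}
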